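# Characterization and Optimal Rates of Inference Time Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

Deployed models often have to obey requirements that were unknown when they were trained. A *concurrent verifier* enforces such a requirement by repairing the model's outputs, but the repaired model can be much worse than one retrained for that requirement. This paper determines when retraining can be avoided. For every verifier on a finite output space and every bounded loss, one model can match retraining if and only if a combinatorial dimension of the hypotheses and the possible requirements is finite. The excess error either stays above a constant or decays polynomially. For the verifier that returns the highest-scoring allowed label and the 0-1 loss, the criterion is a VC dimension $\kappa$ measured along preference cycles. With $K\ge3$ labels and $m$ examples, the worst-case excess error is then $(\kappa/m)^{1/K}$, up to a logarithm and constants depending on $K$. This slow rate occurs even with two hypotheses, for which retraining attains $m^{-1/2}$. With an unbounded label set, convergence can be arbitrarily slow.

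## 1 Introduction

A machine learning model usually stays in service longer than the rules that govern its outputs. Products are withdrawn, safety policies are revised, and different users forbid different answers. Retraining after each change is expensive. A cheaper choice is to keep the model and attach a module that replaces every forbidden output with an allowed one. Nishino, Nakamura, and Yasuda [13] call this module a *concurrent verifier* (CV).

They distinguish two ways to use it. In *learning time verification* (LTV), the learner knows the requirement $c$ and selects from the class $\mathcal H_c$ of repaired hypotheses. In *inference time verification* (ITV), the requirement arrives after learning. They prove that ITV competes with $\mathcal H_c$ when the distribution is realizable. Without realizability, they show that a nearly optimal member of $\mathcal H$ can become suboptimal after repair.

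That counterexample concerns one choice of hypothesis. It leaves open whether a different learner could succeed, and how many examples it would need. We answer these questions for learners that know a class $\mathcal C$ of possible requirements but not which one will be imposed. We assume nothing about the distribution, and we do not assume that $\mathcal H$ or $\mathcal C$ has finite VC dimension.

The paper makes three contributions.

a) For every finite verifier and every bounded loss, we characterize the pairs $(\mathcal H,\mathcal C)$ for which ITV works. Whenever it works, it does so at a polynomial rate (Theorem 5.3).

b) For score-based multi-class classification, we turn the criterion into an explicit condition on preference cycles (Theorem 6.2). Cycles of every length up to $K$ matter, so checking requirements in pairs is not enough.

c) We determine the price of not knowing the requirement. The worst-case sample complexity of ITV is $\widetilde\Theta(\kappa/\epsilon^{K})$, and the lower bound holds on instances where LTV needs only $O(1/\epsilon^2)$ examples (Theorems 6.4 and 6.5). For unbounded label sets there is no general rate (Theorem 6.6).

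### 1.1 Use Cases of the Characterization

**Shared models:** A recommender may serve many clients, each with its own rules about which items a user can be shown. Corollary 6.3 reduces the question of whether one model can serve all the clients to the same question for groups of $K$ clients.

**Unforeseen requirements:** One might hope for a model that is ready for every possible requirement. Corollary 6.3 shows that this is achievable only when any two hypotheses differ on a bounded number of inputs.

**Constrained generation:** Constraints on generated sequences are commonly imposed during decoding. Theorem 6.6 shows that, for outputs of unbounded length, this can take arbitrarily more data than training with the constraint.

## 2 Related Work

The closest work is that of Nishino et al. [13]. Their later paper [14] identifies losses, including softmax cross-entropy, that preserve relative generalization error under inference time constraints. Wang et al. [19] compare constrained inference with regularization. These papers study what a constraint does to a given model. We ask whether any learner can prepare for a class of constraints.

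With two labels, a requirement either fixes the output or leaves it free. ITV then becomes multi-group learning [16, 18], with errors weighted by group probability. Okoroafor [15] gives an oracle-efficient learner using $\widetilde O((d_G+d_H)/\epsilon^2)$ examples for groups and hypotheses of VC dimensions $d_G,d_H$, and a matching lower bound under closure assumptions. Bergam et al. [2] distinguish guarantees for a group fixed before sampling from simultaneous guarantees, a distinction we also use. Our characterization needs no such dimension or closure assumptions, and it covers all finite label sets, verifiers, and losses.

Omniprediction [6] asks one model to serve many losses. Its multi-class sample complexity also has an exponent that grows with $K$ [9, 20]. That growth comes from a rich family of losses, whereas our lower bound uses the 0-1 loss alone.

Our proofs borrow several ideas. Hu and Peale [8] characterize comparative learning by sets that two classes both shatter. The counting argument in Lemma A.3 adapts the disambiguation method of Alon et al. [1], which has been extended to lists [7]. Compatibility is a form of Blackwell's condition [3], and we combine it with exponential weights as in Lee et al. [12]. Bounding regret through minimax duality and mutual information follows [4, 17]. Rankings are a standard way to choose among varying sets of actions [11], and preference cycles come from revealed preference theory [10]. The main new steps are the packing argument in Lemma A.2, the chaining along cycles in Appendix D, and the construction in Appendix E.

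## 3 Preliminaries

Let $\mathcal X$ be the input domain, let $\mathcal Y=[K]=\{1,\dots,K\}$ with $K\ge2$, and let $\ell:\mathcal Y\times\mathcal Y\to[0,1]$ be a loss. We take $\mathcal X$ countable to avoid questions of measurability. No bound depends on its size. The training data $S$ consists of $m$ independent examples from an unknown distribution $\mathcal D$. For $f:\mathcal X\to\mathcal Y$, put
$$L_{\mathcal D}(f)=\mathbb E_{(x,y)\sim\mathcal D}\,\ell(f(x),y).$$
We write $\Delta(U)$ for the set of distributions on a finite set $U$.

**VC dimension:** A family of sets *shatters* $Z$ if its intersections with $Z$ include every subset of $Z$. If it shatters no set larger than $\kappa$, and $m\ge\kappa\ge1$, then Sauer's lemma bounds its number of patterns on at most $m$ points by $(em/\kappa)^\kappa$.

**Convexity:** We use the minimax theorem for continuous functions on a product of two simplices that are convex in the minimizing variable and linear in the other. We also use Helly's theorem: if finitely many convex sets in $\mathbb R^n$ have empty intersection, then so do at most $n+1$ of them.

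**Information:** We use the chain rule for mutual information [5], with natural logarithms. For distributions $\mu,\mu'$ and a real function $f$ on a finite set,
$$|\mathbb E_\mu f-\mathbb E_{\mu'}f|\le\sqrt{2\,\mathrm{KL}(\mu\|\mu')\,(\mathbb E_\mu f^2+\mathbb E_{\mu'}f^2)}.\tag{1}$$
This follows by factoring $\mu-\mu'=(\sqrt\mu-\sqrt{\mu'})(\sqrt\mu+\sqrt{\mu'})$, applying Cauchy–Schwarz, and using $\sum(\sqrt\mu-\sqrt{\mu'})^2\le\mathrm{KL}(\mu\|\mu')$.

## 4 Concurrent Verifier

A model is a function $h:\mathcal X\to\mathcal B$, where $\mathcal B$ is a finite set of *proposals*. A verifier is a set $\mathcal V$ of *repair rules* $\nu:\mathcal B\to\mathcal Y$. A requirement $c$ assigns a rule $c_x\in\mathcal V$ to each input, and the repaired model is
$$h_c(x)=c_x(h(x)).$$
This covers both verifiers of [13].

**Label verifier:** Here $\mathcal B=\mathcal Y$. A rule keeps an allowed label and sends each forbidden label to a prescribed allowed one.

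**Ranking verifier:** Here $\mathcal B$ is the set of linear orders on $\mathcal Y$. A scoring function gives such an order once ties are broken. A rule is specified by a nonempty set $W$ of allowed labels. It maps an order $b$ to $\mathrm{top}_b(W)$, the highest label of $W$.

Let $\mathcal H$ be a nonempty class of models and $\mathcal C$ a nonempty class of requirements. A learning algorithm $A$ knows both classes. It may be randomized and may return a model outside $\mathcal H$.

**Definition 4.1 (ITV learnability).** The *minimax excess error* is
$$\mathcal E_m=\inf_A\ \sup_{\mathcal D,\ c\in\mathcal C,\ h\in\mathcal H}\ \Big[\mathbb E\,L_{\mathcal D}(A(S)_c)-L_{\mathcal D}(h_c)\Big]_+ .$$
The pair $(\mathcal H,\mathcal C)$ is *ITV-learnable* if $\mathcal E_m\to0$.

Thus the learner never sees $c$, yet it is compared with the best result of retraining in $\mathcal H_c$ on unlimited data. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $K$, the verifier, and the loss.

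## 5 Inference Time Verification

Let $\mathcal P=\mathcal H\times\mathcal C$. The *state* of $p=(h,c)$ at $x$ is $p(x)=(h(x),c_x)$, an element of the finite set $T=\mathcal B\times\mathcal V$. The regret of a proposal $b$ against a state $t=(b',\nu)$ is
$$R(t,b,y)=\ell(\nu(b),y)-\ell(\nu(b'),y).$$
The excess error of a model $g$ against $p$ is therefore $\mathbb E\,R(p(x),g(x),y)$. For $\pi\in\Delta(\mathcal B)$ and nonempty $F\subseteq T$, define
$$R(t,\pi,y)=\mathbb E_{b\sim\pi}R(t,b,y),\qquad R(F,\pi,y)=\max_{t\in F}R(t,\pi,y).$$
The second quantity is convex in $\pi$. It describes an opponent that picks a state in $F$ after seeing the label. A class that realizes all patterns of states from $F$ can act as such an opponent.

**Definition 5.1 (Obstruction).** A family $\mathcal F$ of nonempty subsets of $T$ is *compatible* if for every $q\in\Delta(\mathcal Y)$ there is $\pi\in\Delta(\mathcal B)$ such that
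$$\mathbb E_{y\sim q}R(F,\pi,y)\le0\quad\text{for all }F\in\mathcal F.$$
An *obstruction* is an inclusion-minimal incompatible family.

For example, take the ranking verifier with two labels and the 0-1 loss. Let $F$ consist of two states that prefer label 1, one allowing both labels and one allowing only label 1. Let $F'$ consist of the state that allows both labels and prefers 2. If $q(2)>q(1)>0$, then $F$ forces the learner to rank 1 first and $F'$ forces it to rank 2 first. So $\{F,F'\}$ is incompatible.

There are finitely many obstructions, and they depend only on the verifier and the loss. Let $r$ be the largest number of sets in one, and let
$$\gamma=\min_{\mathcal F\text{ incompatible}}\ \max_q\ \min_\pi\ \max_{F\in\mathcal F}\ \mathbb E_{y\sim q}R(F,\pi,y).$$
If there is no obstruction, put $r=\gamma=1$. Compactness gives $0<\gamma\le1$. Helly's theorem in $\Delta(\mathcal B)$ gives $r\le|\mathcal B|$, so $r\le K$ for the label verifier.

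**Definition 5.2 (Obstruction dimension).** A sequence $x_1,\dots,x_n$, possibly with repetitions, is *$F$-shattered* if every element of $F^n$ equals $(p(x_1),\dots,p(x_n))$ for some $p\in\mathcal P$. The *obstruction dimension* $d$ is the supremum of the lengths of sequences that are $F$-shattered for every $F$ in one obstruction. It is zero if there is no such sequence.

**Theorem 5.3.** *For every verifier and loss, $(\mathcal H,\mathcal C)$ is ITV-learnable if and only if $d<\infty$. More precisely:*

1. *If $1\le d\le\infty$, then $\mathcal E_m\ge\gamma-2m/d$.*
2. *If $d<\infty$, then*
$$\mathcal E_m=O\!\left(\Big(\frac{d+1}{m}\Big)^{1/(r+2)}\ln(2m)\right).$$

The proof is in Appendix A. For the upper bound, we assign a compatible family to each input so that no long shattered sequence is left unaccounted for. Every pair can then be tracked, with few mistakes, by lists of states taken from these families. Compatibility lets the learner compete with all the lists at once.

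The theorem is a dichotomy: either $\mathcal E_m\ge\gamma$ for all $m$, or $\mathcal E_m$ decays polynomially. At any fixed accuracy below $\gamma$, it determines the sample complexity of every pair $(\mathcal H,\mathcal C)$ as $d$, up to logarithmic factors.

Definition 4.1 fixes the requirement before the sample is drawn. The same dimension governs the stronger guarantee in which the requirement may depend on the trained model. For this statement we allow *randomized models* $\hat\pi:\mathcal X\to\Delta(\mathcal B)$, whose loss is averaged over the proposal.

**Theorem 5.4.** *Suppose $\mathcal E_m<\epsilon$. From $O(m\epsilon^{-2}\ln(2/\delta))$ examples one can learn a randomized model $\hat\pi$ such that, with probability at least $1-\delta$,*
$$L_{\mathcal D}(\hat\pi_c)\le\inf_{h\in\mathcal H}L_{\mathcal D}(h_c)+2\epsilon\qquad\text{for all }c\in\mathcal C.$$
*A distribution-free guarantee of this form is possible for all $\epsilon,\delta\in(0,1)$ if and only if $d<\infty$.*

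The proof is in Appendix B. Both proofs use only that $R$ is a finite table with entries in $[-1,1]$ and that $\mathcal P$ is a class of maps into $T$. They therefore apply to every multi-objective learning problem of this form.

**Running time analysis:** Our learners solve finite games built from the restrictions of $\mathcal P$ to finite sets. We bound their sample complexity and make no claim of computational efficiency.

## 6 Verification of Ranking Models

We now specialize to the ranking verifier. We give an explicit criterion (§6.1), determine the optimal exponent (§6.2), and consider structured outputs (§6.3).

### 6.1 Multi-class Classification

A state *reveals* the arc $(u,v)$, where $u\ne v$, if its repaired output is $u$ and it allows $v$. For $p\in\mathcal P$, let $X_p(u,v)$ be the set of inputs $x$ at which $p(x)$ reveals $(u,v)$.

**Definition 6.1 (Cycle dimension).** The *cycle dimension* is the supremum of the sizes of finite sets $Z\subseteq\mathcal X$ for which there are distinct labels $u_0,\dots,u_j$, with $j\ge1$, and pairs $p_1,\dots,p_j\in\mathcal P$ such that

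- $Z\subseteq X_{p_i}(u_{i-1},u_i)$ for every $i\in[j]$, and
- $\{X_p(u_j,u_0):p\in\mathcal P\}$ shatters $Z$.

In words, fixed pairs reveal a path of preferences throughout $Z$, and the arc that closes the cycle can be switched on and off at will.

**Theorem 6.2.** *For the ranking verifier and the 0-1 loss, $(\mathcal H,\mathcal C)$ is ITV-learnable if and only if its cycle dimension $\kappa$ is finite. Excess error below $\gamma/2$ requires $\Omega(\kappa/\ln^2\kappa)$ examples as $\kappa\to\infty$.*

Thus an arc may vary arbitrarily over the inputs, provided that it does so where it closes no cycle.

**Corollary 6.3.** *In the same setting:*

1. *If $\mathcal C$ contains all requirements, then $(\mathcal H,\mathcal C)$ is ITV-learnable if and only if $\sup_{h,h'\in\mathcal H}|\{x:h(x)\ne h'(x)\}|<\infty$.*
2. *For a fixed $\mathcal H$, a finite union of requirement classes is ITV-learnable if and only if every union of at most $K$ of them is. For $K\ge3$, the number $K$ cannot be lowered.*

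Both results are proved in Appendix C. The first part of the corollary extends the negative result of [13] from one learner to all learners.

### 6.2 Tight Bounds Based on Cycle Dimension

**Theorem 6.4.** *Let $K\ge3$, and suppose the cycle dimension is at most an integer $\kappa\ge1$. For every loss and every $m\ge\kappa$,*
$$\mathcal E_m\le8K^4\left(\frac{\kappa\ln(em/\kappa)}{m}\right)^{1/K}.$$

The proof is in Appendix D. The learner draws a ranking whose repaired output has the same distribution as the unknown competitor's output. Their disagreements then form a circulation on the labels, so they lie on cycles, where the dimension controls them.

The exponent cannot be improved.

**Theorem 6.5.** *For every $K\ge3$ and $\kappa\ge1$, there is a pair $(\mathcal H,\mathcal C)$ with $|\mathcal H|=2$ and cycle dimension at most $\kappa$ such that, under the 0-1 loss,*
$$\mathcal E_m\ge\frac\gamma4\left(\frac{\gamma\kappa}{4m}\right)^{1/K}\qquad\text{for all }m\ge\kappa.$$

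The proof is in Appendix E. A learner that knows $c$ only has to choose between two hypotheses, which takes $O(\epsilon^{-2})$ examples. A learner that does not know $c$ eventually does equally well, but needs $\widetilde\Theta(\kappa\epsilon^{-K})$ examples.

### 6.3 Analyses of Structured Prediction

For a finite set of structures, Theorem 5.3 gives the exact criterion under any bounded loss, including the Hamming loss. Theorem 6.4 shows that finite cycle dimension is always sufficient.

For sequences of unbounded length, the label set is countably infinite. The dichotomy then fails, even if only finitely many labels are ever allowed at each input.

**Theorem 6.6.** *Let $\mathcal Y=\mathbb N$, with the 0-1 loss. For every sequence $a_m\to0$, there is an ITV-learnable pair with $|\mathcal H|=2$ and $\mathcal E_m\ge a_m$ for all sufficiently large $m$.*

The proof is in Appendix F.

## 7 Conclusion

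Without realizability, a verifier can be added after learning at vanishing cost exactly when the obstruction dimension is finite. For ranking models under the 0-1 loss, the criterion is finite cycle dimension, and postponing the requirement raises the worst-case exponent of $1/\epsilon$ from $2$ to $K$. We have not determined the exact exponent for other verifiers. For the simultaneous guarantee of Theorem 5.4, our bounds place the exponent for ranking models between $K$ and $K+2$.

## A Proof of Theorem 5.3

All our lower bounds rest on the following lemma.

**Lemma A.1.** *Let $\mathcal F$ be incompatible and let $Z\subseteq\mathcal X$ be finite and nonempty. Suppose that for each $F\in\mathcal F$ there is a partition $B_1,\dots,B_k$ of $Z$ with the following property: for each $a\in[k]$, every pattern in $F^{B_a}$ is realized by a pair $p$ satisfying $R(p(x),\cdot,\cdot)=0$ on $Z\setminus B_a$. Then*
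$$\mathcal E_m\ge\frac1k\Big(\gamma-\frac{2m}{|Z|}\Big).$$

*Proof.* Choose $q$ such that $\max_{F\in\mathcal F}\mathbb E_qR(F,\pi,y)\ge\gamma$ for every $\pi$. Draw independent labels $y_x\sim q$ for $x\in Z$, and let $\mathcal D$ be uniform on the examples $(x,y_x)$. Fix a learner, and let $g$ be its output.

Let $\pi_x$ be the law of $g(x)$ given that $x$ is absent from the sample, averaged over all the labels. Given this event, $y_x$ has law $q$ and is independent of $g(x)$. The event fails with probability at most $m/|Z|$.

Let $\bar\pi$ be the average of the $\pi_x$, and choose $F\in\mathcal F$ with $\mathbb E_qR(F,\bar\pi,y)\ge\gamma$. Let $t_x\in F$ maximize $R(t,\pi_x,y_x)$, with ties broken in a fixed order. For each $a$, take a pair $p_a$ as in the hypothesis that realizes $(t_x)_{x\in B_a}$. The expected excess errors against $p_1,\dots,p_k$ sum to
$$\frac1{|Z|}\sum_x\mathbb E\,R(t_x,g(x),y_x)\ \ge\ \frac1{|Z|}\sum_x\mathbb E_qR(F,\pi_x,y)-\frac{2m}{|Z|}\ \ge\ \gamma-\frac{2m}{|Z|},$$
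where the last step uses convexity. Both $\mathcal D$ and $p_a$ are determined by the labels, before sampling. Some choice of the labels and of $a$ therefore gives the bound. ∎

For a fixed sequence $x_1,\dots,x_n$, call a set of indices $F$-shattered if its subsequence is.

**Lemma A.2.** *Suppose the obstruction dimension is at most $d$, where $d\ge1$. Put $N=2^{|T|}$ and $s=3Nd^{1/r}n^{1-1/r}$. For every $x_1,\dots,x_n$ there are compatible families $\mathcal F_1,\dots,\mathcal F_n$ such that, for every nonempty $F\subseteq T$,*
$$\text{every $F$-shattered subset of }\{i:F\notin\mathcal F_i\}\text{ has size at most }s.\tag{2}$$

*Proof.* Start with empty families. If $s>n$, we are done. Otherwise, while (2) fails, perform the following step. Choose a violating $F$ and an $F$-shattered set $I\subseteq\{i:F\notin\mathcal F_i\}$ with $|I|>s$. Insert $F$ into $\mathcal F_i$ at each $i\in I$ where the result is compatible.

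Put $M=2Nn/s$, so that $M+1\le3Nn/s=(n/d)^{1/r}$. Consider a step preceded by at most $M$ others.

If the insertion at $i$ is refused, then $\mathcal F_i\cup\{F\}$ contains an obstruction. Since $\mathcal F_i$ is compatible, this obstruction consists of $F$ and at most $r-1$ sets inserted at $i$ in earlier steps. There are at most $(M+1)^{r-1}$ choices of those steps.

For each choice, the indices that belong to $I$ and to the index sets of all the chosen steps are shattered by every member of the obstruction. There are at most $d$ such indices. Hence the number of refusals is at most
$$d(M+1)^{r-1}\le d^{1/r}n^{1-1/r}\le s/2.$$

The step therefore makes more than $s/2$ insertions. At most $Nn=Ms/2$ insertions are possible in total, so the procedure stops within $M$ steps. At that point (2) holds. ∎

**Lemma A.3.** *Let $\mathcal F_1,\dots,\mathcal F_n$ be any families of nonempty subsets of $T$ satisfying (2) for some $s\ge1$. There is a deterministic rule that reads $p(x_1),\dots,p(x_{i-1})$ and outputs a list $\Lambda_i\in\mathcal F_i\cup\{\emptyset\}$, with the following properties. For every $p\in\mathcal P$, there are $O(s\ln(2n))$ misses, meaning indices with $p(x_i)\notin\Lambda_i$. Each list depends only on the positions and states of earlier misses.*

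*Proof.* A *cube* of $V\subseteq\mathcal P$ is a collection $(F_i)_{i\in I}$ of nonempty sets $F_i\notin\mathcal F_i$ such that $V$ realizes every pattern in $\prod_{i\in I}F_i$. The empty collection is a cube exactly when $V\ne\emptyset$. Let $Q_i(V)$ be the set of cubes with $I\subseteq\{i,\dots,n\}$. By (2), every cube has $|I|\le Ns$, where $N=2^{|T|}$. Thus
$$|Q_1(\mathcal P)|\le(1+nN)^{Ns}.$$

Put $\theta=1/(2|T|)$ and start with $V=\mathcal P$. At index $i$, write $V_t=\{p\in V:p(x_i)=t\}$ and output
$$\Lambda_i=\{t:|Q_{i+1}(V_t)|>(1-\theta)|Q_i(V)|\}.$$
After a miss with state $t$, replace $V$ by $V_t$. Otherwise leave $V$ unchanged.

Suppose $\Lambda_i$ were nonempty and outside $\mathcal F_i$. The sets $Q_{i+1}(V_t)$ for $t\in\Lambda_i$ are subsets of $Q_i(V)$, and their intersection has more than $|Q_i(V)|/2$ elements. Each cube in the intersection extends to another cube of $V$ by placing $\Lambda_i$ at index $i$. These cubes and their extensions are distinct members of $Q_i(V)$, which is a contradiction.

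When the rule reads the states of a pair $p$, that pair stays in $V$. So $|Q_i(V)|$ is always at least one. It never increases as the rule proceeds, and each miss multiplies it by at most $1-\theta$. There are therefore at most $\theta^{-1}Ns\ln(1+nN)$ misses. ∎

*Proof of Theorem 5.3, part 1.* Take a sequence of length $n\ge1$ that is shattered by every member of an obstruction. If some member has at least two states, the inputs are distinct. Lemma A.1 with $k=1$ then gives $\mathcal E_m\ge\gamma-2m/n$.

If every member is a singleton, concentrate $\mathcal D$ on the first input, with the label distribution $q$ from the proof of Lemma A.1. Whatever the law of the learner's proposal, one of these states gives excess error at least $\gamma$. Taking the supremum over $n$ proves part 1.

*Part 2.* Replace $d$ by $\max(d,1)$. Split the sample into $n$ inputs $x_1,\dots,x_n$, whose labels we discard, and $m'=m-n$ examples $(x'_i,y'_i)$. Draw $J$ uniformly from $[n]$.

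For an input $x$, apply Lemmas A.2 and A.3 to the sequence in which $x_J$ is replaced by $x$. All choices in those lemmas are fixed functions of the sequence. Let $\mathcal F(x)$ be the family at position $J$. For each history $\sigma\in T^{J-1}$, let $\Lambda_\sigma(x)$ be the list output at position $J$. Thus $\mathcal F(x)$ is compatible, and $\Lambda_\sigma(x)\in\mathcal F(x)\cup\{\emptyset\}$ for all $\sigma$.

Fix $p\in\mathcal P$ and put $\sigma^*=(p(x_1),\dots,p(x_{J-1}))$. For a fresh input $x$, the modified sequence is i.i.d. and independent of $J$. Hence
$$\Pr[p(x)\notin\Lambda_{\sigma^*}(x)]=O\big((d/n)^{1/r}\ln(2n)\big).\tag{3}$$

Set $R(\emptyset,\cdot,\cdot)=0$. For $i=1,\dots,m'$, define a distribution on histories by
$$\omega_i(\sigma)\propto\exp\Big(\eta\sum_{j<i}R\big(\Lambda_\sigma(x'_j),\pi_j(x'_j),y'_j\big)\Big),$$
and for every $x$ choose $\pi_i(x)$ such that
$$\sum_\sigma\omega_i(\sigma)R(\Lambda_\sigma(x),\pi_i(x),y)\le0\qquad\text{for all }y.\tag{4}$$
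This choice is possible. For each $q$, compatibility of $\mathcal F(x)$ gives a $\pi$ for which the $q$-average of the left side is nonpositive. The minimax theorem then exchanges the quantifiers.

By (4) and Hoeffding's lemma, the total unnormalized weight grows by a factor of at most $e^{\eta^2/2}$ per round. Initially it is at most $|T|^n$. Taking $\eta=\sqrt{2n\ln|T|/m'}$ gives, for every $\sigma$,
$$\sum_{i=1}^{m'}R\big(\Lambda_\sigma(x'_i),\pi_i(x'_i),y'_i\big)\le\sqrt{2m'n\ln|T|}.\tag{5}$$

The learner picks $i\in[m']$ uniformly and draws each $g(x)$ from $\pi_i(x)$. The function $\pi_i$ is independent of $(x'_i,y'_i)$, so the expected excess error against $p$ is
$$\frac1{m'}\sum_i\mathbb E\,R\big(p(x'_i),\pi_i(x'_i),y'_i\big).$$
For any state and list, $R(t,\pi,y)\le R(\Lambda,\pi,y)+2\cdot\mathbf 1_{t\notin\Lambda}$. By (3) and (5), the excess error is therefore
$$O\big(\sqrt{n/m'}+(d/n)^{1/r}\ln(2n)\big).$$

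Choose $n=\lceil d^{2/(r+2)}m^{r/(r+2)}\rceil$. If $n\le m/2$, this is the stated bound. Otherwise $d/m$ is bounded below by a constant, and the bound follows from $\mathcal E_m\le1$. ∎

## B Proof of Theorem 5.4

Take a learner with expected excess error at most $\epsilon$ against every pair. Let $\pi(x)$ be the law of its proposal at $x$. By linearity, the randomized model $\pi$ has excess error at most $\epsilon$ against every pair.

Run the learner on $J$ independent samples, and let $\hat\pi(x)$ be the empirical distribution of the $J$ proposals. Put $\xi=\mathbb E_x\mathrm{TV}(\hat\pi(x),\pi(x))$. Then
$$\mathbb E\xi\le\tfrac12\,\mathbb E_x\sum_b\sqrt{\pi(x)(b)/J}\le\tfrac12\sqrt{|\mathcal B|/J}.$$
Changing one run changes $\xi$ by at most $1/J$. McDiarmid's inequality gives $\xi\le\mathbb E\xi+\sqrt{\ln(1/\delta)/(2J)}$ with probability at least $1-\delta$. For every $c$, the errors of $\hat\pi_c$ and $\pi_c$ differ by at most $\xi$. So $J=O(\epsilon^{-2}\ln(2/\delta))$ suffices.

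Conversely, drawing a model from a $\hat\pi$ with the stated guarantee gives expected excess error at most $2\epsilon+\delta$. The equivalence now follows from Theorem 5.3. ∎

## C Proofs of Theorem 6.2 and Corollary 6.3

**Lemma C.1.** *Let $u_0,\dots,u_j$ be distinct labels, with $j\ge1$, and let the state $s_i$ reveal $(u_{i-1},u_i)$ for each $i\in[j]$. Suppose that $t$ reveals $(u_j,u_0)$ and $t'$ does not. Under the 0-1 loss, the family $\{\{s_1\},\dots,\{s_j\},\{t,t'\}\}$ is incompatible.*

*Proof.* Let $w$ be the repaired output of $t'$. If $w\notin\{u_0,\dots,u_j\}$, put $u_{j+1}=w$. Let $U=\{u_0,\dots,u_j,w\}$. For $\eta\in(0,1)$, define a distribution supported on $U$ by $q_\eta(u_i)\propto1-\eta^{K-i}$. Suppose the family is compatible, and let $\pi_\eta$ witness this for $q_\eta$.

Let $W_i$ be the set allowed by $s_i$, and let $\alpha_i$ be the probability under $\pi_\eta$ that $\mathrm{top}_b(W_i)\notin\{u_0,\dots,u_{i-1}\}$. The inequality for $\{s_i\}$ implies
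$$(1-\alpha_i)+\alpha_i(1-\eta^{K-i})\ge1-\eta^{K-i+1},$$
so $\alpha_i\le\eta$. Let $\pi$ be a limit point of $\pi_\eta$ as $\eta\to0$. Since $q_\eta$ tends to the uniform distribution on $U$,
$$\sum_{y\in U}R(\{t,t'\},\pi,y)\le0.\tag{6}$$

Since $u_i\in W_i$, almost surely under $\pi$ each $u_i$ with $i\in[j]$ is ranked below one of $u_0,\dots,u_{i-1}$. By induction, $u_0$ is ranked above $u_1,\dots,u_j$. The state $t$ allows $u_0$, so under its rule the learner never outputs any of $u_1,\dots,u_j$. Therefore
$$R(t,\pi,y)=\mathbf 1_{y=u_j}\qquad\text{for }y\in\{u_1,\dots,u_j\}.$$

Put $U'=\{u_0,w\}\setminus\{u_j\}$. We claim that $\sum_{y\in U'}R(t',\pi,y)\ge0$. If $w\ne u_j$, the sum is one minus the probability that the learner's output lies in $U'$. If $w=u_j$, then $U'=\{u_0\}$ and $t'$ forbids $u_0$, so the sum is zero.

Using $t'$ on $U'$ and $t$ on $U\setminus U'$ shows that the left side of (6) is at least one. This is a contradiction. ∎

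*Proof of Theorem 6.2.* Sufficiency follows from Appendix D, which also treats $K=2$.

For necessity, take a set $Z$ as in Definition 6.1. Pass to a subset of size $n\ge|Z|/|T|^{K-1}$ on which $p_1,\dots,p_j$ have constant states $s_1,\dots,s_j$. Call $F\subseteq T$ *mixed* if some but not all of its states reveal $(u_j,u_0)$. Let $s$ be the largest size of a subset of these $n$ inputs that is $F$-shattered for a mixed $F$. Since one input is shattered, $s\ge1$.

Apply Lemma A.3 with every $\mathcal F_i$ consisting of all nonempty sets that are not mixed. The positions and states of the misses of $p$ determine all its lists. They therefore determine at which inputs $p$ reveals $(u_j,u_0)$. All $2^n$ patterns occur, so
$$2^n\le(1+n|T|)^{O(s\ln(2n))}.$$
Hence $s=\Omega(n/\ln^2(2n))$.

A mixed set contains states $t,t'$ as in Lemma C.1. Lemma A.1 with $k=1$ now gives $\mathcal E_m\ge\gamma-2m/s$. This proves the sample bound, and it gives $\mathcal E_m\ge\gamma$ when $\kappa=\infty$. ∎

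*Proof of Corollary 6.3.* For part 1, suppose that $h,h'$ differ on $n$ inputs. For some labels $u,v$, there is a set $Z$ of at least $n/K^2$ inputs where $h$ ranks $u$ above $v$ and $h'$ ranks $v$ above $u$. Consider the requirements that allow $\{u,v\}$ on a subset of $Z$ and a single label elsewhere. They show that $\kappa\ge|Z|$.

Conversely, take $Z$ as in Definition 6.1, and a pair $p$ that reveals $(u_j,u_0)$ on all of $Z$. No ranking contains a cycle. So at each $x\in Z$, the hypothesis of some $p_i$ differs from that of $p$. Two hypotheses therefore differ on at least $|Z|/(K-1)$ inputs.

For part 2, learnability clearly passes to subclasses. Suppose a union of $N$ classes has infinite cycle dimension. For each witness $Z$, one of the classes produces at least $2^{|Z|}/N$ patterns of the closing arc. By Sauer's lemma, it shatters a subset whose size tends to infinity with $|Z|$. The pairs $p_1,\dots,p_j$ involve at most $K-1$ further classes. There are finitely many choices of classes, so some union of at most $K$ has infinite cycle dimension. Sharpness is shown at the end of Appendix E. ∎

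## D Proof of Theorem 6.4

Put $\lambda=\kappa\ln(em/\kappa)$.

**Reduction to a finite game.** Fix inputs $x_1,\dots,x_m$. In round $i$, a player who knows these inputs and $y_1,\dots,y_{i-1}$ chooses a ranking $b_i$. Suppose that for every input sequence there is a randomized strategy satisfying
$$\mathbb E\sum_iR(p(x_i),b_i,y_i)\le B\qquad\text{for all }p\in\mathcal P\text{ and }y_1,\dots,y_m.\tag{7}$$
Then $\mathcal E_m\le B/m$. To see this, draw $J$ uniformly from $[m]$. To define $g(x)$, replace the $J$th training input by $x$, run the strategy for the resulting sequence on the first $J-1$ labels, and return its $J$th ranking. For a fresh example $(x,y)$, the modified sample is i.i.d. and independent of $J$, so the expected excess error is at most $B/m$.

The game is finite, because only the states of $p$ on the sequence matter. By the minimax theorem, it suffices to bound the expected regret for each known joint distribution of $(p,y_1,\dots,y_m)$. Fix such a distribution.

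**Covering the arcs.** For each arc $(u,v)$, choose a sequence of pairs greedily. Each pair reveals $(u,v)$ at as many indices as possible among those where no earlier pair in the sequence does. Let $G_{i,k}$ be the directed graph on $\mathcal Y$ that contains $(u,v)$ if one of the first $k$ pairs chosen for this arc reveals it at $x_i$.

Suppose a pair reveals $(u,v)$ at $n'$ indices where $(u,v)\notin G_{i,k}$. Then each of the first $k$ greedy choices covered at least $n'$ new indices, so $n'\le m/k$. Summing over arcs gives, for every $p$,
$$|\{i:p(x_i)\text{ reveals an arc outside }G_{i,k}\}|\le K^2m/k.\tag{8}$$

Call $(u,v)$ *$k$-closed at $i$* if $G_{i,k}$ contains a directed path from $v$ to $u$. Let $\tau_k(p)$ record, for every $i$, which $k$-closed arcs $p(x_i)$ reveals.

Each $k$-closed arc has a witness consisting of a simple path and, for each arc of the path, one of its first $k$ greedy pairs. There are at most $K^Kk^{K-1}$ witnesses. On the inputs where a fixed witness applies, the sets $X_p(u,v)$ have VC dimension at most $\kappa$ by Definition 6.1. Sauer's lemma bounds their patterns there by $e^\lambda$. Multiplying over witnesses bounds the number of values of $\tau_k$, and hence its entropy:
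$$H(\tau_k(p))\le K^Kk^{K-1}\lambda.\tag{9}$$

**The strategy.** Consider round $i$, and condition on $y_1,\dots,y_{i-1}$. Let $W$ be the set that $p$ allows at $x_i$, and let $w\in W$ be its repaired output. Both are random. We claim that there is $\pi\in\Delta(\mathcal B)$ such that, for an independent $b\sim\pi$,
$$z=\mathrm{top}_b(W)\text{ has the same distribution as }w.\tag{10}$$

The attainable distributions of $z$ form a compact convex set. If the law of $w$ lay outside it, some $f:\mathcal Y\to\mathbb R$ would satisfy $\mathbb Ef(w)>\mathbb Ef(\mathrm{top}_b(W))$ for every ranking $b$. But ranking by decreasing $f$ gives $f(\mathrm{top}_b(W))\ge f(w)$ always. This proves the claim. The player draws its ranking from $\pi$.

**Disagreements lie on cycles.** Let $\beta_{i,k}$ be the conditional probability that $p(x_i)$ reveals an arc outside $G_{i,k}$. For $u\ne v$, put $\phi(u,v)=\Pr[w=u,z=v]$. By (10), inflow equals outflow at every label. So $\phi$ is a nonnegative combination of simple directed cycles.

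Whenever $z\ne w$, the state $p(x_i)$ reveals $(w,z)$. The total flow outside $G_{i,k}$ is thus at most $\beta_{i,k}$, and so is the total weight of the cycles not contained in $G_{i,k}$. Every arc of the remaining cycles is $k$-closed. Since a simple cycle has at most $K$ arcs, the flow on arcs that are not $k$-closed is at most $K\beta_{i,k}$.

Define
$$z_k=\mathrm{top}_b\big(\{w\}\cup\{v\in W\setminus\{w\}:(w,v)\text{ is $k$-closed at }i\}\big).$$
We have $z_k=z$ whenever $z=w$ or $(w,z)$ is $k$-closed. Therefore
$$\Pr[z_k\ne z]\le K\beta_{i,k}.\tag{11}$$
Put $z_{1/2}=w$ and $\beta_{i,1/2}=1$, so that (11) also holds for $k=1/2$.

**Chaining.** Let $k_*$ be a power of two, and let $k$ range over $1,2,4,\dots,k_*$. Put $D_k(y)=\ell(z_k,y)-\ell(z_{k/2},y)$. Then
$$\ell(z,y)-\ell(w,y)=\sum_kD_k(y)+\ell(z,y)-\ell(z_{k_*},y).\tag{12}$$

The increments have two properties. First, $z_{k/2}=z$ implies $z_k=z$, so $|D_k(y)|\le\mathbf 1_{z_{k/2}\ne z}$ for every $y$. Second, $D_k(y)$ is a function of $(\tau_k(p),b,y)$. Indeed, if $p(x_i)$ reveals no $k$-closed arc, then $D_k=0$. Otherwise $w$ is the common tail of the revealed $k$-closed arcs, and these arcs together with $b$ determine $z_k$ and $z_{k/2}$.

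Let $y'$ have the conditional law of $y_i$ and be independent of $(p,b)$. By (10), the left side of (12) has mean zero at $y=y'$. The KL divergence between the laws of $(\tau_k(p),b,y_i)$ and $(\tau_k(p),b,y')$ is the mutual information $I_{i,k}$ between $\tau_k(p)$ and $y_i$ under the current conditioning. Subtracting the expectations of (12) at $y_i$ and at $y'$, and using (1) and (11), we get
$$\mathbb E\big[R(p(x_i),b,y_i)\mid y_1,\dots,y_{i-1}\big]\le\sum_k2\sqrt{K\beta_{i,k/2}\,I_{i,k}}+2K\beta_{i,k_*}.$$

**Summing over rounds.** By (8), $\sum_i\mathbb E\beta_{i,k}\le K^2m/k$, and this also holds for $k=1/2$. By the chain rule and (9),
$$\sum_i\mathbb EI_{i,k}=I(\tau_k(p);y_1,\dots,y_m)\le K^Kk^{K-1}\lambda.$$
Cauchy–Schwarz now gives (7) with
$$B=\sum_k\sqrt{8K^3m\,K^Kk^{K-2}\lambda}+\frac{2K^3m}{k_*}.$$

If $K^K\lambda>m$, the claimed bound exceeds one and there is nothing to prove. Otherwise let $k_*$ be the largest power of two with $(Kk_*)^K\lambda\le m$. Then
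$$\frac Bm\le\frac1{k_*}\Big(\sqrt{8K^3}\sum_k(k/k_*)^{(K-2)/2}+2K^3\Big),\qquad\frac1{k_*}<2K\Big(\frac\lambda m\Big)^{1/K}.$$

For $K\ge3$, the sum is at most $(1-2^{-1/2})^{-1}$, so the expression in parentheses is at most $4K^3$. This proves the theorem. For $K=2$, the sum is $1+\log_2k_*$. We then obtain $\mathcal E_m=O(\sqrt{\lambda/m}\,\ln(2m))$, as needed for Theorem 6.2. ∎

## E Proof of Theorem 6.5

**Construction.** Let $\mathcal H=\{h,h'\}$ consist of two rankings that do not depend on the input:
$$h:\ K\succ1\succ2\succ\dots\succ K-1,\qquad h':\ K-1\succ K\succ1\succ\dots\succ K-2.$$
For $B\subseteq\mathcal X$, let $c[u,v,B]$ be the requirement that allows $\{u,v\}$ on $B$ and only label 1 elsewhere. Outside $B$, every proposal has zero regret.

Let $\mathcal X$ be the disjoint union of the grids $Z_k=[k]^K\times[\kappa]$ over $k\ge1$. For $j\in[K]$, a *$j$-slab* is a set $\{x\in Z_k:x_j=a\}$ with $a\in[k]$. The class $\mathcal C$ consists of

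- $c[j,j+1,B]$ for every $j<K$ and every $j$-slab $B$, and
- $c[K,1,B]$ for every subset $B$ of a $K$-slab.

**Cycle dimension.** Both hypotheses rank $K$ above 1. So every revealed arc either joins consecutive labels or equals $(K,1)$.

For an arc between $j$ and $j+1$, each set $X_p(u,v)$ is empty or a $j$-slab. Distinct $j$-slabs are disjoint, so these sets shatter at most one input.

If the closing arc is $(K,1)$, the simple path from 1 to $K$ must be $1,2,\dots,K$. A witness set then lies in a $j$-slab for every $j<K$. Because it is shattered, it also lies in a $K$-slab. It therefore has at most $\kappa$ elements.

**Lower bound.** For $j<K$, let $s_j$ be the state that allows $\{j,j+1\}$ and uses $h$ if $j\le K-2$ and $h'$ if $j=K-1$. It reveals $(j,j+1)$. Let $t$ and $t'$ be the states that use $h$ and allow $\{K,1\}$ and $\{1\}$, respectively. By Lemma C.1, the family $\{\{s_1\},\dots,\{s_{K-1}\},\{t,t'\}\}$ is incompatible.

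Apply Lemma A.1 to $Z_k$. Use the partition into $j$-slabs for $\{s_j\}$ and the partition into $K$-slabs for $\{t,t'\}$. This gives
$$\mathcal E_m\ge\frac1k\Big(\gamma-\frac{2m}{\kappa k^K}\Big).$$
Take $k=\lceil(4m/(\gamma\kappa))^{1/K}\rceil$. The expression in parentheses is at least $\gamma/2$, and $k\le2(4m/(\gamma\kappa))^{1/K}$ for $m\ge\kappa$. ∎

**Sharpness in Corollary 6.3.** Use the same hypotheses on an infinite domain $\mathcal X$. Let $\mathcal C_j=\{c[j,j+1,\mathcal X]\}$ for $j<K$, and let $\mathcal C_K=\{c[K,1,B]:B\subseteq\mathcal X\}$. The union of all $K$ classes has infinite cycle dimension. If any one class is omitted, the arc $(K,1)$ is absent or has no return path, and the cycle dimension is at most one.

## F Proof of Theorem 6.6

Write $\gamma_K$ for the constant $\gamma$ of the $K$-label ranking verifier under the 0-1 loss. Choose $m_5<m_6<\cdots$ such that $a_m\le\gamma_K/2$ whenever $m\ge m_K$. Let $\mathcal X$ be a disjoint union of finite sets $Z_K$, $K\ge5$, with $|Z_K|\ge4m_{K+1}/\gamma_K$.

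On $Z_K$, the two hypotheses rank $[K]$ as in Appendix E. The requirements are $c[j,j+1,Z_K]$ for $j<K$ and $c[K,1,B]$ for $B\subseteq Z_K$, over all $K\ge5$. Only labels in $[K]$ are ever allowed on $Z_K$.

For $m_K\le m<m_{K+1}$, apply Lemma C.1 and then Lemma A.1 on $Z_K$ with $k=1$. They give $\mathcal E_m\ge\gamma_K/2\ge a_m$.

It remains to prove learnability. Each requirement can cause regret on only one set $Z_K$. Fix $K_0\ge5$. At each of the finitely many inputs in $\bigcup_{K\le K_0}Z_K$, rank the labels by their empirical frequency at that input. The resulting excess error tends to zero uniformly in $\mathcal D$.

For $K>K_0$, draw $j$ uniformly from $[K-4]$ and use the following ranking throughout $Z_K$:
$$j+1\succ\dots\succ K-3\succ\{K-2,K-1,K\}\succ1\succ\dots\succ j.$$
The three labels in braces are ordered by their empirical frequencies on $Z_K$. There are three kinds of allowed pair.

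- On $\{K,1\}$, this ranking agrees with both hypotheses.
- On $\{i,i+1\}$ with $i\le K-3$, it agrees with both unless $j=i$, which has probability at most $1/(K-4)$.
- On $\{K-2,K-1\}$ and $\{K-1,K\}$, it selects the empirically better of two constant predictions. The expected excess error is $O(m^{-1/2})$, with an absolute constant.

Hence $\limsup_m\mathcal E_m\le1/(K_0-3)$. Since $K_0$ is arbitrary, $\mathcal E_m\to0$. ∎

## G Summary of Notations

| Symbol | Meaning |
|---|---|
| $\mathcal B,\ \mathcal V,\ T$ | proposals, repair rules, and states |
| $\mathcal H,\ \mathcal C,\ \mathcal P$ | hypotheses, requirements, and their pairs |
| $h_c$ | model $h$ repaired for requirement $c$ |
| $\mathcal E_m$ | minimax excess error of ITV with $m$ examples |
| $R(F,\pi,y)$ | largest regret of $\pi$ against a state in $F$ |
| $r,\ \gamma$ | largest size and smallest violation of an obstruction |
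| $d,\ \kappa$ | obstruction dimension and cycle dimension |
| $X_p(u,v)$ | inputs where $p$ outputs $u$ while allowing $v$ |
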